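# A short complexity proof for the Skajaa–Ye homogeneous interior-point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** A short proof is given that the predictor–corrector algorithm of Skajaa and Ye reduces the complementarity gap and the linear residual of the homogeneous model by a factor $\epsilon$ in $\mathcal O(\sqrt\nu\log(1/\epsilon))$ iterations. Here $\nu$ is the parameter of a logarithmically homogeneous self-concordant barrier for the primal cone, and the neighborhood radius $\eta\in(0,1/6]$ is fixed. The proof rests on one observation: up to a rescaling of the iterate, a predictor step is a centering step along a direction of local length exactly $\sqrt{\nu+1}$. A single proximity estimate therefore serves both phases. The argument covers the algorithm as published, with its maximal predictor step and two corrector steps of length $1/84$, as well as the full-step variants of Papp and Yıldız.

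## 1 Introduction

We consider the pair of conic problems

$$
\text{PRIMAL}\ \begin{cases}\min_x & c^Tx\\ \text{s.t.} & Ax=b\\ & x\in\mathcal K\end{cases}
\qquad
\text{DUAL}\ \begin{cases}\max_{y,s} & b^Ty\\ \text{s.t.} & A^Ty+s=c\\ & s\in\mathcal K^*,\ y\in\mathbb R^m\end{cases}
\tag{PD}
$$

in which $A\in\mathbb R^{m\times n}$ has rank $m$, $\mathcal K\subset\mathbb R^n$ is a proper cone and $\mathcal K^*$ is its dual. Throughout, $F$ is a logarithmically homogeneous self-concordant barrier for $\mathcal K$ with parameter $\nu\ge1$.

Polynomial interior-point methods for general cones go back to Nesterov and Nemirovski [5]. The primal–dual methods of Nesterov, Todd and Ye [6] and of Nesterov [4] need information about the conjugate barrier, which may be hard to obtain. Skajaa and Ye [10] gave an infeasible-start method that uses only $F$. Their main theorem states that it reaches relative accuracy $\epsilon$ in a homogeneous model of (PD) within $\mathcal O(\sqrt\nu\log(1/\epsilon))$ iterations. Papp and Yıldız [8] found errors in the proofs of its two central lemmas and supplied a new analysis with different parameters.

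Both analyses treat prediction and correction separately. We show that this is unnecessary. If $d$ is the predictor direction at $z$, then $z+2d$ satisfies the same linearized centrality equation as the corrector direction. Since the neighborhood of the central path is invariant under scaling, one estimate controls both kinds of step. This proves the theorem of [10] for every fixed $\eta\in(0,1/6]$, with the algorithm unchanged.

Section 2 recalls the homogeneous model, and Sect. 3 compares our argument with earlier ones. Section 4 contains the algorithm and all statements, and Sect. 5 concludes. The proofs are in the appendices. They use only the textbook properties of barriers listed in Appendix 1.

## 2 Homogeneous and self-dual model

Following [10, 11], introduce scalars $\tau,\kappa\ge0$ and put

$$
\bar x=(x;\tau),\quad \bar s=(s;\kappa),\quad
\bar{\mathcal K}=\mathcal K\times\mathbb R_+,\quad
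G=\begin{pmatrix}0&A&-b\\-A^T&0&c\\ b^T&-c^T&0\end{pmatrix}.
$$

The model asks for $z=(\bar x;y;\bar s)$ such that

$$
R(z):=G(y;\bar x)-(0;\bar s)=0,\qquad z\in\mathcal F:=\bar{\mathcal K}\times\mathbb R^m\times\bar{\mathcal K}^*.
\tag{HSD}
$$

A solution with $\tau>0$ yields an optimal pair for (PD), and one with $\kappa>0$ yields a certificate of infeasibility. Like the theorem in [10], our result concerns accuracy in (HSD).

The residual $R$ is linear. Since $G$ is skew-symmetric, every vector $v=(v_x;v_y;v_s)$, partitioned like $z$, satisfies

$$
R(v)=0\quad\Longrightarrow\quad v_x^Tv_s=0. \tag{1}
$$

## 3 Earlier analyses of nonsymmetric path following

The closest earlier work is [8], which is the simplest correct analysis of the Skajaa–Ye method that we know. For the predictor, it bounds the primal direction, the dual direction and the change in the gap, and combines these bounds in its Proposition 16. For the corrector, it proves a damped Newton theorem and derives a second estimate, Proposition 22. The two estimates are then evaluated at two sets of parameters, both with full corrector steps. For the step length $1/84$ used in [10], the bound of Proposition 22 gives no contraction.

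Compared to [8], the present proof has the following features:

1. There is one proximity estimate, and it is used in a linear form.
2. The length of the primal direction is given by an identity, and the dual direction is never estimated.
3. Every corrector step length in $(0,1]$ is allowed, including $1/84$.

Other analyses concern different algorithms. Papp and Varga [7] give a short proof for a feasible full-Newton method with a separately prescribed path parameter and no predictor. Zhang, Fu and Dai [12] use a quasi-Newton scaling and analyze its two phases separately. Further related methods are studied in [1].

Several of our ingredients are known. The use of (1) and the bound on the corrector direction are from [10]. That correction does not increase the gap, and that dual feasibility can be read off from proximity, were noted in [8]. Lemma 1 builds on the usual proof of quadratic convergence of Newton's method [9, Theorem 2.2.4], whose damped form is [8, Theorem 3]. The minimizing property (3) below is familiar from linear programming [3]. Mizuno and Todd [2] related path-following steps in two homogeneous formulations for linear and self-scaled problems, and Lemma 2 is in a similar spirit. We have not seen that lemma used to merge the two halves of the analysis.

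## 4 Homogeneous algorithm

### 4.1 Notation

From now on we write $x,s$ for $\bar x,\bar s$. The barrier $\bar F=F-\log\tau$ for $\bar{\mathcal K}$ has parameter $\bar\nu=\nu+1\ge2$. Its gradient and Hessian at $x$ are $g_x$ and $H_x$, and the local norms are

$$
\|h\|_x=(h^TH_xh)^{1/2},\qquad \|v\|_x^*=(v^TH_x^{-1}v)^{1/2}.
$$

The *complementarity gap* is $\mu(z)=x^Ts/\bar\nu$. When $x$ is interior and $\mu(z)>0$, we set

$$
\psi(z)=s+\mu(z)g_x,\qquad \delta(z)=\|\psi(z)\|_x^*/\mu(z),
$$

and call $\delta(z)$ the *proximity*. We abbreviate these quantities to $\mu,\psi,\delta$ at the current point $z$. The interior of $\mathcal F$ is $\mathcal F^\circ$.

### 4.2 The central path and centering directions

Central points are those with $\psi=0$. The algorithm works in the neighborhoods

$$
\mathcal N(\beta)=\{z\in\mathcal F^\circ:\ \delta(z)\le\beta\}.
$$

Logarithmic homogeneity, in the form (B1) of Appendix 1, has two consequences. First,

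$$
\mu(\lambda z)=\lambda^2\mu(z),\qquad \delta(\lambda z)=\delta(z)\qquad(\lambda>0). \tag{2}
$$

Second, $\psi^TH_x^{-1}g_x=-\psi^Tx=0$. Pythagoras' theorem applied to $s+tg_x=\psi+(t-\mu)g_x$ therefore gives

$$
\|\psi\|_x^*\le\|s+tg_x\|_x^*\qquad\text{for all }t\in\mathbb R. \tag{3}
$$

We call $w=(w_x;w_y;w_s)$ a *centering direction* at $z$ if

$$
w_s+\mu H_xw_x=-\psi. \tag{4}
$$

No condition is placed on $R(w)$. The following lemma is the only step that uses the variation of the Hessian.

**Lemma 1** *Let $w$ be a centering direction at $z\in\mathcal F^\circ$, let $\theta\in[0,1]$, and put $p=(1-\theta)\delta$ and $r=\theta\|w_x\|_x$. Then*

$$
\bar\nu\,\mu(z+\theta w)=(\bar\nu-r^2)\mu+\theta(1-\theta)\psi^Tw_x. \tag{5}
$$

*If $p+r\le1/3$, then $z+\theta w\in\mathcal F^\circ$ and*

$$
\delta(z+\theta w)\ \le\ p+\tfrac52r(p+r)\ \le\ p+\tfrac56r. \tag{6}
$$

*Proof* See Appendix 2.

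### 4.3 Prediction

The predictor direction $d$ at $z\in\mathcal F^\circ$ is defined by

$$
R(d)=-R(z),\qquad d_s+\mu H_xd_x=-s. \tag{7}
$$

**Lemma 2** *The vector $w=z+2d$ is a centering direction at $z$, and $\|w_x\|_x=\sqrt{\bar\nu}$. For $\alpha\in[0,1]$,*

$$
z+\alpha d=\frac{z+\theta w}{1+\theta},\qquad\text{where }\theta=\frac{\alpha}{2-\alpha}\in[0,\alpha]. \tag{8}
$$

*Proof* See Appendix 3.

The factor $1+\theta$ in (8) has no effect on proximity, but it reduces the gap. Together with Lemma 1, this gives what we need from the predictor.

**Lemma 3** *Let $z\in\mathcal N(\beta)$ with $\beta\le1/3$, and let $\alpha\in[0,1]$. Then*

$$
R(z+\alpha d)=(1-\alpha)R(z),\qquad \mu(z+\alpha d)\le(1-\alpha/2)\mu.
$$

*If $\delta+\alpha\sqrt{\bar\nu}\le\beta$, then $z+\alpha d\in\mathcal N(\beta)$.*

*Proof* See Appendix 3.

### 4.4 Correction phase

The corrector direction is the centering direction that preserves the residual:

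$$
R(w)=0,\qquad w_s+\mu H_xw_x=-\psi. \tag{9}
$$

**Lemma 4** *Let $z\in\mathcal N(1/3)$, let $w$ solve (9), and let $\hat\alpha\in(0,1]$. Then $z^+=z+\hat\alpha w$ lies in $\mathcal F^\circ$ and satisfies $R(z^+)=R(z)$, $\mu(z^+)\le\mu$ and*

$$
\delta(z^+)\le(1-\hat\alpha)\delta+\tfrac52\hat\alpha\delta^2\le(1-\hat\alpha/6)\delta.
$$

*Proof* See Appendix 4.

Lemma 6 of [10] asserts that the correction phase leads from $\mathcal N(2\eta)$ back to $\mathcal N(\eta)$. We neither claim nor need this for $\hat\alpha=1/84$. Any fixed contraction leaves room for a predictor step of order $1/\sqrt\nu$.

### 4.5 Convergence and complexity

Given $\epsilon\in(0,1)$ and an initial point $z^0$, the stopping criterion is

$$
\mu(z)\le\epsilon\mu(z^0)\qquad\text{and}\qquad\|R(z)\|\le\epsilon\|R(z^0)\|. \tag{10}
$$

---

**Algorithm 1** Predictor–corrector method of [10], with free parameters

**Require:** $0<\beta\le1/3$, $0<\hat\alpha\le1$, an integer $J\ge1$, and $z=z^0\in\mathcal N((1-\hat\alpha/6)\beta)$.

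**Repeat**

- *Stopping.* If (10) holds, return $z$.
- *Prediction.* Solve (7). Take the largest $\alpha$ with $z+\alpha d\in\mathcal N(\beta)$, and set $z:=z+\alpha d$.
- *Correction.* Do $J$ times: solve (9) at the current $z$, and set $z:=z+\hat\alpha w$.

---

Appendix 5 checks that the linear systems have unique solutions and that a largest step exists, with one exception. If the admissible steps accumulate at $\alpha=1$, then $z+d$ solves (HSD) exactly. It then satisfies (10) and is returned.

The algorithm of [10] is the case $\beta=2\eta$, $\hat\alpha=1/84$, $J=2$, with $z^0\in\mathcal N(\eta)$. This initial point is allowed because $\eta=\beta/2\le(1-\hat\alpha/6)\beta$.

**Theorem 1** *Algorithm 1 terminates with a point of $\mathcal F$ satisfying (10) after at most*

$$
\left\lceil\frac{12\sqrt{\nu+1}}{\hat\alpha\beta}\,\log\frac1\epsilon\right\rceil
$$

*iterations. In particular, the algorithm of [10] with $0<\eta\le1/6$ needs at most $\lceil504\,\eta^{-1}\sqrt{\nu+1}\,\log(1/\epsilon)\rceil$ iterations, which is $\mathcal O(\sqrt\nu\log(1/\epsilon))$ for fixed $\eta$.*

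*Proof* See Appendix 5.

The lemmas also give the two corrected lemmas of [8, Lemmas 9 and 10]. These use $\hat\alpha=1$ and $(\beta,\eta,J)=(0.2,0.1,1)$ or $(0.25,0.1225,2)$. Lemma 4 gives $\delta(z^+)\le\frac52\delta^2$, so in both cases the correction phase returns to $\mathcal N(\eta)$. From there, Lemma 3 admits every predictor step up to $(\beta-\eta)/\sqrt{\bar\nu}$. This is at least five times the fixed steps certified in [8].

The positivity of $\eta$, left implicit in [10], is necessary. Take $\mathcal K=\mathbb R_+$ with the logarithmic barrier, $A=1$, $b=2$, $c=0$, and start at $x=s=(1;1)$, $y=0$. Then $d_x=(1;-2)/5$ and $d_s=-(6;3)/5$, so that

$$
\delta(z+\alpha d)=\frac{6\sqrt2}{25}\cdot\frac{\alpha^2}{1-\alpha}\qquad(0\le\alpha<5/6).
$$

The first step tends to zero with $\eta$, and for $\eta=0$ the method does not move.

## 5 Conclusions

Up to scaling, both phases of the Skajaa–Ye algorithm move along solutions of the same equation (4). The corrector's solution has local length at most $\delta$, so it reduces the proximity. The predictor's solution has local length $\sqrt{\bar\nu}$, so a step of order $1/\sqrt{\bar\nu}$ uses up only the room that the corrector has made. The rescaling in (8) then reduces the gap by a factor $1-\Omega(1/\sqrt{\bar\nu})$. For fixed parameters, this is the $\mathcal O(\sqrt\nu\log(1/\epsilon))$ bound.

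## Appendix 1: Standard facts about the barrier

The function $\bar F$ is convex, has a positive definite Hessian, and tends to $+\infty$ at the boundary of $\bar{\mathcal K}$. The following hold for $x\in\bar{\mathcal K}^\circ$; see [5] or [9, Sects. 2.2, 2.3 and 3.3].

- **(B1)** $H_xx=-g_x$ and $\|x\|_x^2=\bar\nu$. For $\lambda>0$, $g_{\lambda x}=\lambda^{-1}g_x$ and $H_{\lambda x}=\lambda^{-2}H_x$.
- **(B2)** If $r=\|h\|_x<1$, then $x+h\in\bar{\mathcal K}^\circ$ and $(1-r)^2H_x\preceq H_{x+h}\preceq(1-r)^{-2}H_x$.
- **(B3)** If $\|v+g_x\|_x^*<1$, then $v\in(\bar{\mathcal K}^*)^\circ$.

Property (B3) is the Dikin ellipsoid inclusion for the conjugate barrier at $-g_x$, where its Hessian is $H_x^{-1}$. Inverting the matrix inequality in (B2), and integrating it along the segment from $x$ to $x+h$, gives the usual bounds

$$
\|v\|_{x+h}^*\le\frac{\|v\|_x^*}{1-r},\qquad
\|g_{x+h}-g_x-H_xh\|_x^*\le\int_0^1\Big(\frac1{(1-tr)^2}-1\Big)r\,dt=\frac{r^2}{1-r}. \tag{11}
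$$

## Appendix 2: The centering step

*Proof of Lemma 1.* Write $z^+=z+\theta w$ and $h=\theta w_x$. By (4) and $s=\psi+\mu H_xx$,

$$
x^+=x+h,\qquad s^+=(1-\theta)\psi+\mu H_x(x-h). \tag{12}
$$

Taking the inner product of these vectors and using $\psi^Tx=0$ gives (5).

Now let $p+r\le1/3$ and put $q=r(p+r)\le r/3$. By (B2), $x^+$ is interior. By (5), the Cauchy–Schwarz inequality and $\bar\nu\ge2$,

$$
\mu(z^+)\ge(1-q/2)\mu>0.
$$

By (12), $s^++\mu g_{x^+}=(1-\theta)\psi+\mu(g_{x^+}-g_x-H_xh)$. We apply (3) at $z^+$ with $t=\mu$, and then (11):

$$
\frac{\|\psi(z^+)\|_{x^+}^*}{\mu}\le\frac1{1-r}\Big(p+\frac{r^2}{1-r}\Big)
= p+\frac{pr}{1-r}+\frac{r^2}{(1-r)^2}\le p+\tfrac94q.
$$

Since $p+\frac52q\le p+r\le\frac13$, we have

$$
(1-q/2)\big(p+\tfrac52q\big)\ge p+\tfrac52q-\tfrac16q\ge p+\tfrac94q.
$$

Hence $\delta(z^+)\le p+\frac52q\le p+\frac56r$, which is (6). In particular $\delta(z^+)<1$, so (B3) with $v=s^+/\mu(z^+)$ shows that $s^+$ is interior. ∎

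## Appendix 3: Prediction

*Proof of Lemma 2.* By (7) and (B1),

$$
w_s+\mu H_xw_x=(s+\mu H_xx)-2s=-\psi.
$$

Also by (7), $R(z+d)=0$ and $s+d_s=-\mu H_xd_x$. So (1) gives $(x+d_x)^TH_xd_x=0$, and

$$
\|x+2d_x\|_x^2=\|x\|_x^2+4(x+d_x)^TH_xd_x=\bar\nu.
$$

Finally, $z+\alpha d=(1-\alpha/2)z+(\alpha/2)w$ and $1-\alpha/2=1/(1+\theta)$, which is (8). ∎

*Proof of Lemma 3.* The formula for the residual follows from (7). Take $w$ and $\theta$ from Lemma 2. Since $|\psi^Tw_x|\le\delta\mu\sqrt{\bar\nu}\le\bar\nu\mu$, equation (5) gives $\mu(z+\theta w)\le(1+\theta)\mu$. By (2) and (8),

$$
\mu(z+\alpha d)\le\frac{\mu}{1+\theta}=(1-\alpha/2)\mu.
$$

If $\delta+\alpha\sqrt{\bar\nu}\le\beta$, then $p+r\le\beta$ in Lemma 1. Thus $z+\theta w\in\mathcal N(\beta)$, and by (2) its positive multiple $z+\alpha d$ also lies in $\mathcal N(\beta)$. ∎

## Appendix 4: Correction phase

*Proof of Lemma 4.* By (9), $R(z^+)=R(z)$. Multiplying the second equation of (9) by $w_x^T$ and using (1) gives

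$$
\mu\|w_x\|_x^2=-\psi^Tw_x\le\mu\delta\|w_x\|_x.
$$

So $\psi^Tw_x\le0$ and $\|w_x\|_x\le\delta$. Apply Lemma 1 with $\theta=\hat\alpha$. Equation (5) gives $\mu(z^+)\le\mu$. Since $r\le\hat\alpha\delta$ and $p+r\le\delta\le1/3$, the remaining claims follow from the second part of that lemma. ∎

## Appendix 5: Algorithm complexity

### Counting the iterations

*Proof of Theorem 1.* Put $\gamma=\hat\alpha\beta/(6\sqrt{\bar\nu})$. Suppose an iteration starts in $\mathcal N((1-\hat\alpha/6)\beta)$, as the first one does. Then $\delta+\gamma\sqrt{\bar\nu}\le\beta$, so the step $\gamma$ is admissible by Lemma 3. Unless an exact solution is returned, the step taken therefore satisfies $\gamma\le\alpha<1$. By Lemma 3, it multiplies each of $\mu$ and $\|R\|$ by at most $1-\gamma/2$.

By Lemma 4, the correction phase increases neither quantity and ends in $\mathcal N((1-\hat\alpha/6)\beta)$. The argument can thus be repeated. After $k$ iterations, both quantities are at most $e^{-k\gamma/2}$ times their initial values. So (10) holds once $k\ge(2/\gamma)\log(1/\epsilon)$. ∎

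### The steps are well defined

Systems (7) and (9) have the same square matrix. A vector $v$ in its kernel satisfies $0=v_x^Tv_s=-\mu\|v_x\|_x^2$ by (1), so $v_x=v_s=0$. Then $R(v)=0$ gives $A^Tv_y=0$, so $v_y=0$. Both systems are therefore uniquely solvable.

For $z\in\mathcal N(\beta)$, let $\alpha^*$ be the supremum of all $\alpha\ge0$ with $z+\alpha d\in\mathcal N(\beta)$. By (1), $\mu(z+d)=0$, so $z+d\notin\mathcal F^\circ$ and convexity gives $\alpha^*\le1$. If $\alpha^*=1$, then $z+d\in\mathcal F$ solves (HSD).

If $\alpha^*<1$, take points $z_j=z+\alpha_jd\in\mathcal N(\beta)$ with $\alpha_j\to\alpha^*$. For $w=z+2d$, equation (5) and $|\psi^Tw_x|\le\bar\nu\mu$ give $\mu(z+\theta w)\ge(1-\theta)\mu$. Hence $\mu_j:=\mu(z_j)$ has a positive limit. Since $2\delta(z_j)<1$, (B3) gives $2s_j/\mu_j+g_{x_j}\in\bar{\mathcal K}^*$. By convexity of $\bar F$,

$$
\bar F(x_j)\le\bar F(x)+g_{x_j}^T(x_j-x)\le\bar F(x)-\bar\nu+2x^Ts_j/\mu_j,
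$$

and the right-hand side is bounded. The limit of $x_j$ is therefore interior. Continuity of $\delta$ and (B3) now give $z+\alpha^*d\in\mathcal N(\beta)$, so the supremum is attained.
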